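\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\def\algname{Coded-Join}
\def\subname{Sketch-Multiply}

\title{Coded-Join: Constant Rounds Beat One-Round Filtering\\ for Small-Gap Similarity Joins on $N$ Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed similarity joins usually hash or filter their input, send each bucket to a processor, and compare pairs there. Skew hurts this approach. Popular dimensions raise the similarity of unrelated pairs, and as the gap to the threshold closes, the load approaches that of a hash-join. We show that algorithms with a constant number of rounds can do polynomially better than the best one-round filter.

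Consider $N$ vectors with $d$ nonzero entries each, $N$ processors, and constants $0<\sigma<\tau<1$ with $t=(\tau-\sigma)/(1-\sigma)\le 0.019$. Assume that each vector has cosine similarity above $\sigma$ with at most $N^{1/10}$ vectors. Our algorithm, \algname{}, finds all pairs of similarity at least $\tau$ with load $\tilde O(dN^{(1-t)/2-\delta})$, for a small constant $\delta=\delta(t)>0$. Every one-round algorithm needs load $\Omega(N^{(1-t)/2})$ already for polylogarithmic $d$, even if it knows the input distribution and encodes its messages arbitrarily. When the similarities of unrelated pairs concentrate around a constant number of values, as they do for large random sets with arbitrarily skewed frequencies, we obtain load $\tilde O(dN^{0.491})$ for every constant gap. On such inputs the one-round exponent tends to $1/2$ as the gap closes.
\end{abstract}

\section{Introduction}

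A similarity join reports all pairs in a dataset whose similarity reaches a threshold $\tau$. Rashtchian, Sharma and Woodruff~\cite{RSW} studied this task for the neighborhoods of a bipartite graph, with recommender systems in mind. They singled out three demands.
\begin{enumerate}
\item {\bf Many processors.} There may be as many processors as there are inputs, $p=N$.
\item {\bf Weak signals.} The threshold may be as low as $\tau=0.1$.
\item {\bf Skew.} Some dimensions may occur in a large fraction of the inputs.
\end{enumerate}
The benchmark is the hash-join, which brings every pair together. For $p=N$ it sends $\sqrt N$ vectors to each processor, or $N^{3/2}$ in total.

Locality Sensitive Filtering (LSF) improves on the hash-join because similar pairs survive a filter together more often than unrelated pairs do. The second and third demands erode this advantage from both sides. The threshold $\tau$ is low, and skew lifts the similarity of unrelated pairs to some level $\sigma$, which may lie just below $\tau$. What remains is the normalized gap
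$$t=\frac{\tau-\sigma}{1-\sigma}.$$
For cosine similarity, the optimal data-dependent filters~\cite{AR,ALRW} have exponent $\rho(t)=(1-t)/(1+t)$, which corresponds to load $N^{(1-t)/2}$ on $N$ processors. For small $t$ this is hardly better than the hash-join.

It is natural to suspect that nothing more can be done. Sequential algorithms based on matrix multiplication beat hashing when the gap is small, but running them inside each processor saves only time. Moreover, once the load is polynomially below $N^{(1-t)/2}$, a filter almost never places a given similar pair of a random input on a common processor. An algorithm with such a load has to locate the pair \emph{before} its two members meet. We show that a constant number of rounds suffices for this, on worst-case inputs.

\subsubsection*{Problem Set-up}

The input is a collection $V$ of $N$ unit vectors, each with at most $d$ nonzero entries. The similarity of $x$ and $y$ is $\ip xy$. A set is represented by its normalized indicator vector, so this includes the cosine similarity of sets. A pair is \emph{close} if its similarity is at least $\tau$, and \emph{near} if its similarity exceeds $\sigma$. In particular, each vector is near itself. Every close pair, and no other pair, must be output by at least one processor.

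We use the massively parallel model with $N$ processors, each starting with one vector. The processors share a random string. The \emph{load} is the largest number of words that any processor sends or receives in a round, where a word has $\mathrm{polylog}(N)$ bits. The notation $\tilde O$ hides $\mathrm{polylog}(N)$ factors. Thresholds and gaps are constants, hidden constants may depend on them, and $N$ is large. Our algorithms use polynomial local computation.

Fix $w\in[9/4,\,2.372]$ such that the matrix multiplication exponent in characteristic zero is at most $w$, and let
$$\lambda_0=\frac43-\frac2w,\qquad t_0=1-2\lambda_0 .$$
By~\cite{ADVXXZ} we may take $w=2.372$, which gives $\lambda_0<0.4902$ and $t_0>0.019$. A recent preprint~\cite{OAI} claims the bound $9/4$, which would give $\lambda_0=4/9$ and $t_0=1/9$. The condition $t<t_0$ would then hold for every $0<\sigma<\tau\le0.1$. Our proofs do not depend on that preprint.

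\subsubsection*{Our Contributions}

Our main result concerns worst-case inputs. Suppose that $0<t<t_0$ and that each vector is near at most $N^{1/10}$ vectors. Then \algname{} computes the join in $O(1)$ rounds with load $\tilde O(dN^{(1-t)/2-\delta})$, for some $\delta=\delta(t)>0$ (Theorem~\ref{thm:main}). Nothing is assumed about the frequencies of the dimensions or about their correlations.

The proof rests on a dichotomy. We repeatedly filter the data and move the origin towards clusters. If a close pair stays far from the origin, then the angle between its members is smaller than in the worst case, and filters beat their worst-case exponent. If both members come near the origin, then they lie in a family of almost orthogonal vectors. Such a family can be joined by exchanging sums of features instead of vectors. So the configurations that are hardest for filters are easy for coding.

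Our second result gives a much larger saving under a condition on the similarity histogram. Suppose that all but $N^{1.1}$ pairs have similarities in a constant number of sufficiently short intervals, a constant distance below $\tau$. Then load $\tilde O(dN^{0.491})$ suffices, however small that distance is (Theorem~\ref{thm:profile}). This covers sets of expected size $\omega(\log N)$ drawn from product distributions with arbitrary skew, at any constant threshold above the background similarity.

Finally, we show that one round cannot match these bounds (Theorem~\ref{thm:lower}). It needs load $\Omega(N^{(1-t)/2})$ in the first setting. In the second it needs load $N^{1/2-O(\eps/\sigma)}$, for random sets of density $\sigma\le1/2$ and threshold $\sigma+\eps$. To our knowledge, these are the first polynomial separations for similarity joins between constantly many rounds and one round with full knowledge of the distribution.

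The results have limits. The worst-case saving $\delta$ is polynomial in $t$ as $t\to0$, but it is very small, and the number of rounds in Theorem~\ref{thm:main} is a large constant. The lower bound $\Omega(N^{(1-t)/2})$ holds for vectors at every $\sigma>0$, but we prove it for sets only when $\sigma>1/2$. For worst-case sets with smaller $\sigma$, set-specific filters~\cite{CP,AK} can be better than Theorem~\ref{thm:main}. For low-similarity sets, our separation comes from Theorem~\ref{thm:profile}.

\subsubsection*{Related Work}

LSF-Join~\cite{RSW} uses one round and has expected load $O(N^{(1-\tau)/(2-\tau)})$ vectors with $N$ processors and $N$ repetitions. This is an expectation for each processor. By Theorem~\ref{thm:lower}, it cannot bound the maximum load when the gap is small enough. Hu, Yi and Tao~\cite{HYT} give a constant-round algorithm with load $\tilde O(N/p^{1/(1+\rho)})$ plus output-dependent terms, where $\rho$ is the exponent of a data-independent hash family and $N\ge p^{1+\Omega(1)}$. McCauley and Silvestri~\cite{MS} improve the output-dependent terms. Beame and Rashtchian~\cite{BR} prove upper and lower bounds for one-round Hamming joins. McCauley, Mikkelsen and Pagh~\cite{MMP} design sequential filters for skewed product distributions.

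Our tree of filters and clusters adapts the data-dependent hashing of Andoni and Razenshteyn~\cite{AR} and of Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW}. The idea of amplifying correlations, adding up groups with random signs, and multiplying matrices is due to Valiant~\cite{Val}. Karppa, Kaski and Kohonen~\cite{KKK} and Alman~\cite{Alm} improved it, and we use their matrix shape together with the random features of Kar and Karnick~\cite{KK}. Alman, Chan and Williams~\cite{ACW} obtain sequential worst-case bounds from polynomials, and Alman and Zhang~\cite{AZ} combine hashing with matrix multiplication on random inputs. Distributing fast matrix multiplication is also well understood~\cite{MT,CKKLPS}. Theorem~\ref{thm:profile} is mainly a combination of these tools. The step to worst-case inputs is the dichotomy described above.

Our lower bound extends the isoperimetric arguments for hashing~\cite{MNP,Dub,ALRW} from buckets to arbitrary messages.

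\section{The \algname{} Algorithm}

Each processor first applies a shared Johnson--Lindenstrauss map into $O(\log^3N)$ dimensions. With probability at least $1-N^{-3}$, this preserves all squared distances in $V\cup\{0\}$ up to a factor $1\pm1/\ln N$. We rescale the images, which we call \emph{points}, so that
\begin{equation}\label{eq:geometry}
\|x-y\|^2\ge2\ \text{ if $x,y$ are not near},\qquad
\|x-y\|^2\le2(1-t)+o(1)\ \text{ if $x,y$ are close},
\end{equation}
and $\|x\|^2\le2/(1-\sigma)$ for all $x$. Every copy of a point carries its original vector. To \emph{compare} two points is to place them on one processor, which computes their exact similarity and outputs the pair if it is close. Hence no false pair is ever reported.

We describe the algorithm with real numbers. Rounding them to $\mathrm{polylog}(N)$ bits perturbs the estimates below by less than their slack.

\subsection{Constructing the Survival Tree}

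The algorithm grows a tree, one level at a time. A node is a tuple $(A,B,c,j)$ and is responsible for the close pairs in $A\times B$. The vector $c$ is its \emph{center}, and $j$ counts the filtering steps above it. The root is $(V,V,0,0)$. Within a node we write $\hat x=(x-c)/\|x-c\|$. For small constants $\kappa<\zeta$, a point $x$ is
\begin{itemize}
\item a \emph{core} point if $\|x-c\|^2<1-\kappa$, and
\item a \emph{rim} point if $1-\kappa\le\|x-c\|^2\le1+\zeta$.
\end{itemize}
Radius $1$ is critical because pairwise orthogonal unit vectors are at squared distance $2$. By~\eqref{eq:geometry}, the core therefore has few points, and most pairs on the rim are almost orthogonal.

A node has two kinds of children. \emph{Cluster children} collect the points of $B$ that lean towards a randomly chosen pivot, and move the center in that direction. \emph{Filter children} are survival sets of Gaussian filters, applied to $A$ and the rest of $B$. A node is \emph{early} if $j<J_1$. Early nodes join their rims by coding. This lets them use fewer filters than the worst case would require, which is the source of our saving. Algorithm~\ref{alg:tree} gives the details, and Section~\ref{sec:params} fixes the parameters.

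\begin{algorithm}[t]
\caption{Processing a node $(A,B,c,j)$ of \algname{}}\label{alg:tree}
\begin{algorithmic}[1]
\State If $|B|\le L$, compare all pairs in $A\times B$ and stop.
\State Compare the core of $A$ with $B$, and the core of $B$ with $A$. Delete both cores.
\State If $j<J_1$, run \subname{} on the rims of $A$ and $B$, using the vectors $(x-c)/\sqrt{1+\zeta}$.
\State Draw pivots $v_1,\dots,v_T$ from $B$ uniformly and independently. Assign $y\in B$ to the first $v_i$ with $\ip{\hat y}{\hat v_i}\ge\kappa'$, if there is one. Let $B_i$ be the points assigned to $v_i$, and let $B_0$ be the unassigned points.
\State For $i=1,\dots,T$, create the cluster child $(A,\,B_i,\,c+\tfrac{\kappa'}2\hat v_i,\,j)$.
\State Draw $m_j$ standard Gaussian vectors. For each such vector $\xi$, let $S_\xi=\{x:\ip{\xi}{\hat x}\ge z\}$ and create the filter child $(A\cap S_\xi,\,B_0\cap S_\xi,\,c,\,j+1)$.
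\State Discard the filter children with $|B_0\cap S_\xi|>q^{1-5\kappa}|B|$.
\end{algorithmic}
\end{algorithm}

\subsection{The \subname{} Method}

This method receives two collections $A$ and $B$, each of at most $N$ vectors of norm at most $1$ in $\mathrm{polylog}(N)$ dimensions. It has two constant parameters, $0<\gamma\le1/3$ and $0<\eta\le10^{-3}$. Its goal is to compare all pairs with $\ip ab\ge\gamma$. Put
$$k=\left\lfloor\frac{\eta\ln N}{\ln(1/\gamma)}\right\rfloor,\qquad\theta=\gamma^k,\qquad g=\lceil N^{1/3}\rceil,\qquad F=\left\lceil\frac{80\,g^2\,3^k}{\theta^2}\right\rceil .$$
For large $N$ these satisfy
\begin{equation}\label{eq:k}
\theta\ge N^{-\eta},\qquad \gamma^{2k/\eta}\le1/N,\qquad F=O(N^{2/3+3\eta}).
\end{equation}

A \emph{feature} is a function $\phi(x)=\prod_{i=1}^k\ip{u_i}{x}$, where the $u_i$ are independent uniform $\pm1$ vectors. We have $\E\ip{u_i}a\ip{u_i}b=\ip ab$, and $\E\ip{u_i}x^4\le3$ whenever $\|x\|\le1$. Therefore
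\begin{equation}\label{eq:feature}
\E[\phi(a)\phi(b)]=\ip ab^k,\qquad\E[\phi(a)^2\phi(b)^2]\le3^k .
\end{equation}
Algorithm~\ref{alg:sketch} replaces each group of $g$ vectors by a signed sum of their features. Matrix products then test all pairs of groups, and only the pairs that pass the test are brought together.

\begin{algorithm}[t]
\caption{\subname{}$(A,B)$}\label{alg:sketch}
\begin{algorithmic}[1]
\State Cut each of $A$ and $B$ into at most $\lceil N/g\rceil$ groups of at most $g$ vectors.
\For{each of $\Theta(\log N)$ independent trials, in parallel}
\State Draw features $\phi_1,\dots,\phi_F$ and independent signs $(s_a)_{a\in A}$ and $(s'_b)_{b\in B}$.
\State For groups $I\subseteq A$ and $I'\subseteq B$, set $X_{I,f}=\sum_{a\in I}s_a\phi_f(a)$ and $Y_{I',f}=\sum_{b\in I'}s'_b\phi_f(b)$.
\State Compute $Z=XY^{\top}/F$ by distributed fast matrix multiplication.
\EndFor
\State Flag $(I,I')$ if $|Z_{I,I'}|\ge\theta/2$ in at least one sixth of the trials.
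\State If at most $N^{1.1+3\eta}$ pairs are flagged, compare all of $I\times I'$ for each flagged $(I,I')$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Setting the Parameters}\label{sec:params}

Let $0<t<t_0$, and note that $t_0\le1/9$. We choose the constants in the following order:
\begin{gather*}
\eta=\min\Big\{10^{-3},\frac{t_0-t}{20}\Big\},\qquad\gamma=\frac t2,\qquad\zeta=\gamma^{1/\eta},\qquad\delta=\frac{\eta\zeta}{100},\qquad\lambda=\frac{1-t}2-\delta,\\
\kappa=\frac\delta{20},\qquad\kappa'=\frac{\kappa^2}8,\qquad H=\Big\lceil\frac{16}{(1-\sigma)\kappa'^2}\Big\rceil,\qquad\beta=\frac{\delta}{3(H+3)},\\
J_1=\Big\lceil\frac\eta{4\beta}\Big\rceil,\qquad J=\Big\lceil\frac{1-\lambda}{\beta(1-5\kappa)}\Big\rceil .
\end{gather*}
The target load is $L=N^\lambda$. Since $(1-t)/2-\lambda_0=(t_0-t)/2\ge10\eta$, we have $\lambda_0+9\eta\le\lambda\le1/2$. For the filters and pivots we use
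$$q=N^{-\beta},\qquad z=\sqrt{2\ln(1/q)},\qquad T=\lceil q^{-1}\ln^2N\rceil,\qquad m_j=\big\lceil q^{-2/(1+t_j^*)-\kappa}\big\rceil,$$
where $t_j^*=t+\zeta/6$ for $j<J_1$, and $t_j^*=t-2\kappa$ otherwise.

\section{Theoretical Guarantees}

A \emph{record} is a point or a number, with its labels, and occupies $\tilde O(d)$ words. For $L\ge N^{1/3}$, sorting and prefix sums on $O(NL)$ records take $O(1)$ rounds with a load of $O(L)$ records~\cite{Goo,GSZ}. As usual, these two primitives let us count, number and look up records by key. They also let us copy each record a prescribed number of times, provided that the total stays $O(NL)$.

A \emph{task} is a computation on one processor with $O(L)$ input and output records, and its \emph{size} is their number. Reported pairs are not counted, since they are never sent. The primitives pack any batch of tasks of total size $O(NL)$ onto the processors in $O(1)$ rounds. It is thus enough to bound total sizes.

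We begin with matrix multiplication. The following is standard~\cite{MT,CKKLPS}, and we include a proof for our setting.

\begin{lemma}\label{lem:mm}
Let $w'>w$ be a constant, and suppose that $N^{1/3}\le L\le n^2\le N^2$. Two $n\times n$ matrices of $\mathrm{polylog}(N)$-bit integers can be multiplied by $O(1)$ batches of tasks, each of total size $O(L(n^2/L)^{w'/2})$.
\end{lemma}
\begin{proof}
Fix a bilinear algorithm over $\mathbb Q$ for $n_0\times n_0$ matrices with $r_0$ products, where $n_0^2\le r_0\le n_0^{w'}$. Apply it recursively to the smallest depth $h$ at which a block has at most $L$ entries. Then $n_0^h=O(n/\sqrt L)$. The $r_0^h$ block products are tasks of total size $O(r_0^hL)$, which is the claimed bound.

The operands of these products come from applying the $h$-th Kronecker power of a fixed $r_0\times n_0^2$ matrix, separately at each position of a block. We apply $\lfloor\log_{r_0}L\rfloor$ Kronecker factors at a time. This takes $O(1)$ stages, and each stage splits into independent linear maps with at most $L$ inputs and outputs. No intermediate array has more than $r_0^hL$ entries. Decoding works in the same way. After clearing denominators, all integers have $\mathrm{polylog}(N)$ bits.
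\end{proof}

\begin{lemma}\label{lem:sketch}
Let $N^{\lambda_0+9\eta}\le L\le\sqrt N$. Up to $N^\eta$ instances of \subname{} can be run together in $O(1)$ rounds with a load of $O(L)$ records. If an instance satisfies
\begin{equation}\label{eq:moment}
\sum_{a\in A,\,b\in B}\ip ab^{2k}=O(N^{1.1}),
\end{equation}
then with probability at least $1-N^{-5}$ it compares all its pairs with $\ip ab\ge\gamma$.
\end{lemma}
\begin{proof}
We first prove correctness. Fix a trial, and let $K_{ab}=\frac1F\sum_f\phi_f(a)\phi_f(b)$. By~\eqref{eq:feature}, $K_{ab}$ has mean $\ip ab^k$ and variance at most $\theta^2/(80g^2)$. We have $Z_{I,I'}=\sum_{(a,b)\in I\times I'}s_as'_bK_{ab}$.

Call $(I,I')$ \emph{light} if $\sum_{I\times I'}\ip ab^{2k}\le\theta^2/80$. The products $s_as'_b$ are orthonormal, so a light pair has $\E Z_{I,I'}^2=\sum\E K_{ab}^2\le\theta^2/40$. By Markov's inequality, it passes a trial with probability at most $1/10$.

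Suppose instead that $I\times I'$ contains a pair with $\ip ab\ge\gamma$. By Chebyshev's inequality, $K_{ab}\ge\theta/2$ with probability at least $19/20$. Fix everything except $s_a$ and $s'_b$. The average of $s_as'_bZ_{I,I'}$ over the four choices of these signs is $K_{ab}$, so some choice gives $|Z_{I,I'}|\ge|K_{ab}|$. Hence $(I,I')$ passes a trial with probability at least $19/80$.

Since $1/10<1/6<19/80$, a Chernoff bound and a union bound show that, with probability at least $1-N^{-5}$, every pair of the second kind is flagged and no light pair is. By~\eqref{eq:k} and~\eqref{eq:moment}, only $O(N^{1.1+2\eta})$ pairs of groups are not light. So the comparisons in the last line are carried out.

We now bound the cost. A task that holds one group can produce $L$ entries of its row. As $g\le L\le F$, the matrices $X$ and $Y$ are built by tasks of total size $O(F^2)$. We pad them to $F\times F$ and apply Lemma~\ref{lem:mm}, whose cost dominates $F^2$. By~\eqref{eq:k},
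$$F^2/L=O(N^{4/3+6\eta-\lambda_0-9\eta})=O(N^{2/w-3\eta}).$$
For $w'$ close enough to $w$, one product therefore has total size $O(LN^{1-2\eta})$. Over all trials and instances this sums to $O(NL)$. Finally, each flagged pair is a task of size at most $2g$. These tasks have total size $O(N^{1.1+1/3+4\eta})$ over all instances, which is $O(NL)$ because $1.1+1/3<1+4/9\le1+\lambda_0$.
\end{proof}

For the rest of this section, assume that~\eqref{eq:geometry} holds and that each vector is near at most $\Delta=N^{1/10}$ vectors. This assumption bounds inner products only from above, while~\eqref{eq:moment} is also sensitive to negative ones. Positive definiteness supplies the missing side.

\begin{lemma}\label{lem:rim}
At any node, each core has at most $(1+1/\kappa)\Delta$ points. The instance formed by the two rims satisfies~\eqref{eq:moment}, and each of its close pairs has inner product at least $\gamma$.
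\end{lemma}
\begin{proof}
We use the identity
\begin{equation}\label{eq:cos}
2\ip{x-c}{y-c}=\|x-c\|^2+\|y-c\|^2-\|x-y\|^2 .
\end{equation}
For core points, $\ip{x-c}{y-c}$ is at most $1$, and it is at most $-\kappa$ if $x$ and $y$ are not near. If a core has $n\ge\Delta$ points, then
$$0\le\Big\|\sum_x(x-c)\Big\|^2\le n\big(\Delta-\kappa(n-\Delta)\big),$$
which gives the first claim.

Let $G$ be the Gram matrix of the vectors $(x-c)/\sqrt{1+\zeta}$ on one rim. Its entries lie in $[-1,1]$, and by~\eqref{eq:cos} all but $N\Delta$ of them are at most $\zeta$. Entrywise powers of $G$ are positive semidefinite, so $\sum G_{xy}^{2k+1}\ge0$. Consequently,
$$\sum_{x,y}G_{xy}^{2k}\ \le\ \sum_{x,y}G_{xy}^{2k}\Big(1+\frac{G_{xy}}\zeta\Big)\ \le\ 2\zeta^{2k}N^2+\Big(1+\frac1\zeta\Big)N\Delta\ =\ O(N^{1.1}).$$
The second step holds because entries below $-\zeta$ contribute negatively. The third uses~\eqref{eq:k}. The left side is the squared norm of the sum of the $2k$-th tensor powers of the rim vectors. The sum in~\eqref{eq:moment} is the inner product of two such tensors, so~\eqref{eq:moment} follows from Cauchy--Schwarz.

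Lastly, by~\eqref{eq:geometry} and~\eqref{eq:cos}, a close pair of rim points has inner product at least $(t-\kappa-o(1))/(1+\zeta)\ge t/2$.
\end{proof}

\begin{lemma}\label{lem:depth}
A path from the root contains at most $H$ cluster steps and at most $J$ filter steps.
\end{lemma}
\begin{proof}
A point $y\in B_i$ with $i\ge1$ is outside the core, so $\|y-c\|\ge1/2$. For the new center $c'$ we get
$$\|y-c'\|^2=\|y-c\|^2-\kappa'\|y-c\|\ip{\hat y}{\hat v_i}+\kappa'^2/4\le\|y-c\|^2-\kappa'^2/4 .$$
Filter steps keep the center, and $\|y\|^2\le2/(1-\sigma)$ at the root. So a node with nonempty $B$ lies below at most $H/2$ cluster steps, and only such nodes have children. Next, line~7 ensures that every retained node has $|B|\le Nq^{(1-5\kappa)j}$. This is at most $L$ when $j=J$.
\end{proof}

The next lemma is the dichotomy. A close pair that escapes the rim of an early node is correlated enough to survive the smaller number of filters used there.

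\begin{lemma}\label{lem:survive}
Let $(a,b)\in A\times B$ be a close pair at a node, and suppose that it is not compared in lines~1--2. If the node is early, suppose also that $a$ and $b$ are not both rim points. Then with probability at least $1-N^{-5}$, some retained child contains the pair.
\end{lemma}
\begin{proof}
Let $s=\ip{\hat a}{\hat b}$ and $P=\|a-c\|\,\|b-c\|$. By~\eqref{eq:geometry} and~\eqref{eq:cos},
$$s\ge1-\frac{1-t+o(1)}{P}.$$
Neither point is in the core, so $P\ge1-\kappa$ and $s\ge t-2\kappa$. At an early node one of the points lies beyond the rim. Then $P\ge\sqrt{(1+\zeta)(1-\kappa)}\ge1+\zeta/4$, and since $t\le1/9$ this gives $s\ge t+\zeta/6$. In both cases $s\ge t_j^*>0$.

Say that $y,y'\in B$ are \emph{linked} if $\ip{\hat y}{\hat y'}\ge\kappa'$. A point with at least $q|B|$ links remains unassigned with probability at most $e^{-\ln^2N}$. We may therefore fix the pivots and assume that every point of $B_0$ has fewer than $q|B|$ links. If $b\notin B_0$, then a cluster child contains the pair. So assume that $b\in B_0$.

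Let $W$ be a two-dimensional subspace containing $\hat a$ and $\hat b$. Call $y\in B_0$ \emph{aligned} if the projection of $\hat y$ onto $W$ is longer than $\kappa$. We claim that at most $4q|B|/\kappa'$ points are aligned. Each aligned point has $\ip{\hat y}e\ge\kappa/2$, where $e$ is one of the four signed vectors of an orthonormal basis of $W$. Let $Y\subseteq B_0$ be the set of such points for one $e$. The average of $\ip{\hat y}{\hat y'}$ over $Y\times Y$ is the squared length of the mean of the $\hat y$, so it is at least $\kappa^2/4=2\kappa'$. Hence at least a $\kappa'$ fraction of these pairs are linked, and some point of $Y$ has at least $\kappa'|Y|$ links. This gives $|Y|\le q|B|/\kappa'$ and proves the claim.

Now consider one filter $\xi$, and let $\xi_W$ be its projection onto $W$. Put
$$\xi_0=\frac{z+1}{1+s}\,(\hat a+\hat b),\qquad\text{so that}\qquad\ip{\xi_0}{\hat a}=\ip{\xi_0}{\hat b}=z+1,\qquad\|\xi_0\|^2=\frac{2(z+1)^2}{1+s}.$$
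Let $\mathcal E$ be the event that $\|\xi_W-\xi_0\|\le1$. On $\mathcal E$, both $a$ and $b$ survive, and $\|\xi_W\|\le2z$. Integrating the Gaussian density over the disc gives
$$\Pr[\mathcal E]\ge\tfrac12e^{-(\|\xi_0\|+1)^2/2}\ge q^{2/(1+t_j^*)+o(1)} .$$
Condition on any $\xi_W$ in the disc. If $y\in B_0$ is not aligned, then $\ip\xi{\hat y}$ is Gaussian with mean at most $2\kappa z$ and variance at most $1$. So $y$ survives with probability at most $q^{(1-2\kappa)^2}\le q^{1-4\kappa}$. The conditional expectation of $|B_0\cap S_\xi|$ is thus at most
$$(q^{1-4\kappa}+4q/\kappa')|B|\le\tfrac12q^{1-5\kappa}|B| .$$
By Markov's inequality, the child is retained with conditional probability at least $1/2$.

The $m_j$ filters are independent, and $m_j\Pr[\mathcal E]/2\ge q^{-\kappa+o(1)}$. They all fail with probability $\exp(-N^{\Omega(1)})$.
\end{proof}

\begin{lemma}\label{lem:size}
There are at most $N^\eta$ early nodes. The expectation of $\sum(|A|+|B|)$ over all nodes, including discarded ones, is at most $N^{1+\lambda-\delta+o(1)}$.
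\end{lemma}
\begin{proof}
By Lemma~\ref{lem:depth}, a path can interleave its cluster steps and filter steps in only $O(1)$ ways. Since $m_j\le q^{-3}$, the number of early nodes is
$$O(T^Hq^{-3J_1})\le N^{(H+3)\beta+3\eta/4+o(1)}\le N^\eta .$$

A point at a node enters at most $T$ cluster children. It passes each filter with probability at most $q$, so in expectation it enters at most $m_jq\le2q^{-\rho(t_j^*)-\kappa}$ filter children. Both bounds exceed $1$, and each node uses fresh randomness. Hence the expected number of copies of a point is at most $N^{\mu+o(1)}$, where
$$\mu=H\beta+\beta\sum_{j<J}\big(\rho(t_j^*)+\kappa\big).$$
On $[0,0.4]$ the derivative of $\rho$ lies between $-2$ and $-1$. So $\rho(t_j^*)\le\rho(t)-\zeta/6$ for $j<J_1$, and $\rho(t_j^*)\le\rho(t)+4\kappa$ otherwise. It follows that
\begin{align*}
\mu&\le H\beta+\beta J\,(\rho(t)+5\kappa)-\beta J_1\zeta/6\\
&\le(1-\lambda)\rho(t)+\big(11\kappa+(H+2)\beta\big)-\eta\zeta/24 .
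\end{align*}
The first term equals $(1-t)/2+\delta\rho(t)\le\lambda+2\delta$. The second is at most $\delta$, and $\eta\zeta/24\ge4\delta$. Thus $\mu\le\lambda-\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\sigma<\tau<1$ be constants with $t=(\tau-\sigma)/(1-\sigma)<t_0$. Suppose that each input vector has similarity above $\sigma$ with at most $N^{1/10}$ input vectors. Then \algname{} outputs exactly the close pairs with probability at least $1-1/N$, using $N$ processors, $O(1)$ rounds, and load
$$\tilde O\big(d\,N^{(1-t)/2-\delta}\big).$$
Here $\delta>0$ depends only on $t$, and $\delta\ge t^C$ for $t\le0.01$, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Follow a close pair down from the root. At each node, one of three things happens. The pair is compared in lines~1--2; or it lies on the rim of an early node and is compared by Lemmas~\ref{lem:sketch} and~\ref{lem:rim}; or it passes to a retained child by Lemma~\ref{lem:survive}. Each step fails with probability at most $N^{-5}$, and the depth is constant. So all close pairs are found with probability $1-O(N^{-3})$.

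We process one level of the tree at a time. Each record carries the name and center of its node, and the filters of a node are read from the shared random string. Before creating a level we count its records, and we abandon the run if there would be more than $NL$. By Lemma~\ref{lem:size} and Markov's inequality, this has probability at most $N^{-\delta/2}$.

In lines~1--2, one side of each comparison has at most $L$ points, by Lemma~\ref{lem:rim} in the case of a core. We cut the other side into chunks of size $L$ and copy the small side to each chunk. These tasks have total size $O(|A|+|B|)$. The $T\le L$ pivots are sampled by numbering $B$, and they are distributed in the same way. Each record can then tell which children it belongs to. Copying, looking up the new centers and counting complete the level in $O(1)$ rounds. The calls to \subname{} number at most $N^\eta$, and we run them together at the end using Lemma~\ref{lem:sketch}.

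Running $O(1/\delta)$ independent copies reduces the failure probability below $1/N$. For $t\le0.01$, the value of $\eta$ is bounded below by an absolute constant, which gives the bound on $\delta$.
\end{proof}

\section{Optimizations}

The saving in Theorem~\ref{thm:main} is small because the rim is thin. When the similarities of unrelated pairs are concentrated, we can skip the tree and apply \subname{} to the entire input.

\subsection{Load as a Function of the Profile}

The following condition involves only the histogram of similarities. It allows several peaks, and the algorithm does not need to know where they are.

\begin{theorem}\label{thm:profile}
Fix $0<\eta\le10^{-3}$, $0<\eps\le1$ and an integer $r\ge1$, and let $\ell=\frac12(\eps/3)^{r/\eta}$. Suppose that some $r$ intervals of length $\ell$ inside $[-1,\tau-\eps]$ contain the similarities of all but $N^{1.1}$ ordered pairs. Then with probability at least $1-1/N$, the join can be computed on $N$ processors in $O(1)$ rounds with load $\tilde O(dN^{\lambda_0+9\eta})$. For $\eta=10^{-5}$ this is $\tilde O(dN^{0.491})$.
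\end{theorem}
\begin{proof}
Apply the Johnson--Lindenstrauss map and normalize the images to unit length. All similarities change by $o(1)$. Let $s_1,\dots,s_r$ be points of the grid $\{-1,-1+\ell,-1+2\ell,\dots\}$ that are at most $\tau-\eps$. Define
$$a_x=\bigotimes_{i=1}^r\frac{(x,1)}{\sqrt2},\qquad b_y=\bigotimes_{i=1}^r\frac{(y,-s_i)}{\sqrt2},\qquad\text{so that}\qquad\ip{a_x}{b_y}=\prod_{i=1}^r\frac{\ip xy-s_i}2 .$$
These vectors have norm at most $1$ and polylogarithmic dimension. A close pair has $\ip{a_x}{b_y}\ge\gamma$, where now $\gamma=(\eps/3)^r$. We run \subname{} with this $\gamma$ and with $L=N^{\lambda_0+9\eta}$, once for each of the $O(1)$ choices of $(s_1,\dots,s_r)$. Lemma~\ref{lem:sketch} bounds the load.

In one of the runs, each $s_i$ is the left endpoint of the $i$-th interval, rounded down to the grid. If a similarity lies in that interval, then the $i$-th factor has absolute value at most $\ell+o(1)\le\gamma^{1/\eta}$, and the other factors have absolute value at most $1$. By~\eqref{eq:k}, the sum in~\eqref{eq:moment} is at most $N^2\gamma^{2k/\eta}+N^{1.1}\le2N^{1.1}$. By Lemma~\ref{lem:sketch}, this run compares all close pairs.
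\end{proof}

\subsection{When the Graph is Random and Skewed}

A \emph{product distribution} includes each dimension $u$ in a set independently, with its own probability $\pi(u)$. This is the model of skew used in~\cite{MMP}. We allow several populations $\pi_1,\dots,\pi_h$, with no restriction on the frequencies. Let
$$d_i=\sum_u\pi_i(u),\qquad\sigma_{ij}=\frac{\sum_u\pi_i(u)\pi_j(u)}{\sqrt{d_id_j}} .$$

\begin{corollary}\label{cor:random}
Let $h$ and $\eps>0$ be constants. Suppose that $d_i=\omega(\log N)$ and $\sigma_{ij}\le\tau-\eps$ for all $i,j$. Suppose that each input set is distributed according to one of the $\pi_i$, and that all but $N^{1.1}$ ordered pairs of sets are independent. Then with probability $1-O(1/N)$, the join can be computed on $N$ processors in $O(1)$ rounds with load $\tilde O(dN^{0.491})$, where $d=\max_id_i$.
\end{corollary}
\begin{proof}
By Bernstein's inequality, the following holds with probability at least $1-1/N$. Every set from $\pi_i$ has size $(1+o(1))d_i$. Every independent pair from $\pi_i$ and $\pi_j$ has intersection size $M+O(\sqrt{M\log N}+\log N)$, where $M=\sigma_{ij}\sqrt{d_id_j}\le\sqrt{d_id_j}$. Such a pair has similarity $\sigma_{ij}+o(1)$. Now apply Theorem~\ref{thm:profile} with $r=h^2$ and gap $\eps/2$.
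\end{proof}

\section{Comparison with One-Round Algorithms}

We now show that these loads are out of reach in one round. The proof covers a larger class of algorithms. In a \emph{split protocol}, the input is divided into two halves of $n=N/2$ vectors. Processors holding the same half may communicate freely, for any number of rounds. Then each of $N$ receivers gets one message of at most $L$ bits from each half. It names its output pairs based on these two messages and the shared randomness. A one-round algorithm is a split protocol, if we count a processor's own input and the names of the senders as part of what it receives.

Let $\nu$ be a distribution on pairs $(x,y)$ from a finite set, with equal marginals. In the \emph{planted problem}, the halves are $x_1,\dots,x_n$ and $y_1,\dots,y_n$. One uniformly random pair $(x_i,y_j)$ has law $\nu$, and all other items are independent samples from the marginal. The protocol may depend on $\nu$. It succeeds if it outputs $(i,j)$ and nothing else. We say that $\nu$ is \emph{$u$-hypercontractive} if
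$$\E_\nu[f(x)f'(y)]\le\|f\|_{1+u}\|f'\|_{1+u}\qquad\text{for all }f,f'\ge0 .$$

\begin{lemma}\label{lem:lower}
Let $\nu$ be $u$-hypercontractive, with $0\le u\le1$. A split protocol that solves the planted problem with probability at least $1/2$ has $L=\Omega(N^{(1-u)/2})$.
\end{lemma}
\begin{proof}
We may fix the randomness, and assume that $L\ge1$ and that each receiver outputs at most one pair. Fix a receiver, and let $M$ and $M'$ be its messages. Each half on its own consists of independent samples, wherever the pair is planted. Define
$$f_{i,m}(x)=\frac{\Pr[M=m\mid x_i=x]}{\Pr[M=m]},\qquad f^+_{i,m}=f_{i,m}\cdot\mathbf 1[f_{i,m}>2],\qquad h_i(x)=\sum_m\Pr[M=m]\,f^+_{i,m}(x).$$
Define $f'_{j,m'}$, $f'^+_{j,m'}$ and $h'_j$ in the same way from $M'$. Each $f_{i,m}$ has mean $1$, and $0\le h_i\le1$.

If $(i,j)$ is planted, then $M$ and $M'$ are independent given $(x_i,y_j)$. So the probability of the messages $(m,m')$ is
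$$\Pr[M=m]\Pr[M'=m']\cdot\E_\nu[f_{i,m}(x)f'_{j,m'}(y)] .$$
Pointwise, $ff'\le2f+2f'+f^+f'^+$. The expectation is therefore at most $4+\E_\nu[f^+_{i,m}f'^+_{j,m'}]$. Sum over the messages on which the receiver outputs $(i,j)$, and average over $(i,j)$. The receiver is correct with probability at most
$$\frac4{n^2}+\frac1{n^2}\sum_{i,j}\E_\nu[h_i(x)h'_j(y)]\ \le\ \frac4{n^2}+\Big(\frac1n\sum_i\E h_i\Big)^{\frac1{1+u}}\Big(\frac1n\sum_j\E h'_j\Big)^{\frac1{1+u}} .$$
Here we used hypercontractivity, the bound $h_i^{1+u}\le h_i$, and Jensen's inequality.

The function $v\ln v-v+1$ is nonnegative, and it is at least $v/6$ for $v\ge2$. Its expectation at $v=f_{i,m}(x)$, with $m$ and $x$ drawn independently, is the mutual information $I(x_i;M)$ in nats. Hence $\E h_i\le6I(x_i;M)$. As the $x_i$ are independent, $\sum_iI(x_i;M)$ is at most the entropy of $M$, which is at most $2L$. A union bound over the receivers gives
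$$\frac12\le\frac{4N}{n^2}+N\Big(\frac{12L}n\Big)^{2/(1+u)},$$
and the lemma follows.
\end{proof}

We use two standard facts~\cite[Chapters 9 and 10]{OD}. Let $x$ have independent Bernoulli$(\alpha)$ coordinates, with $\alpha\le1/2$. Let $y$ copy each coordinate of $x$ with probability $s$ and resample it otherwise. If $\alpha=1/2$, this pair is $s$-hypercontractive, by the two-function hypercontractivity theorem. For general $\alpha$ and $s<\alpha$, it is $(s/\alpha)$-hypercontractive. The latter follows by Cauchy--Schwarz from the bound $\|T_{\sqrt{u\alpha}}f\|_2\le\|f\|_{1+u}$ for the noise operator, which is implied by the general hypercontractivity theorem.

\begin{theorem}\label{thm:lower}
The following bounds hold for split protocols with success probability at least $2/3$, and in particular for one-round algorithms on $N$ processors. They hold with $d=O(\log^3N)$, even if the protocol knows the input distribution.
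\begin{enumerate}
\item For all constants $0<\sigma<\tau<1$, the join needs a load of $\Omega(N^{(1-t)/2})$ bits on inputs in which each vector is near at most one other vector. If $\sigma>1/2$, this holds for sets of equal size.
\item Let $0<\sigma\le1/2$ and $0<\eps<\sigma/3$ be constants, and let $\tau=\sigma+\eps$. The join needs a load of $\Omega(N^{1/2-3\eps/(2\sigma)})$ bits on random sets that satisfy the hypotheses of Corollary~\ref{cor:random} with $h=1$ and $\sigma_{11}=\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D=\lceil\ln^3N\rceil$. For the first part, take uniform strings $x\in\{\pm1\}^D$ and a planted pair with copy probability $s$. Map $x$ to the unit vector $(\sqrt{\sigma'},\sqrt{(1-\sigma')/D}\;x)$. Two strings then have similarity
$$\sigma'+(1-\sigma')\ip xy/D .$$
By Hoeffding's inequality, with probability $1-o(1)$ the value $\ip xy/D$ is within $3/\ln N$ of $s$ for the planted pair, and within $3/\ln N$ of $0$ for all other pairs. We can thus choose $\sigma'=\sigma-O(1/\ln N)$ and $s=t+O(1/\ln N)$ so that the planted pair is close and no other pair of distinct items is near. Lemma~\ref{lem:lower} with $u=s$ gives $L=\Omega(N^{(1-s)/2})=\Omega(N^{(1-t)/2})$.

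If $\sigma>1/2$, replace $x$ by the set $\{(i,x_i):i\le D\}$ together with $D'$ elements that are common to all sets. The similarity has the same form, with $\sigma'=(D'+D/2)/(D'+D)$. A choice of $D'=O(D)$ makes this as required.

For the second part, take random subsets of $\{1,\dots,D\}$ of density $\sigma$, and a planted pair with copy probability $3\eps$. With probability $1-o(1)$, the planted pair has similarity at least $\sigma+3\eps(1-\sigma)-o(1)\ge\tau$, and all other pairs have similarity $\sigma+o(1)$. Apply Lemma~\ref{lem:lower} with $u=3\eps/\sigma$.
\end{proof}

For example, let $\tau=0.1$ and $\sigma=0.0999$. On the random sets above, one round needs load $\Omega(N^{0.498})$, while a constant number of rounds achieves $\tilde O(N^{0.491})$. The lower bound also shows where the saving comes from. Encoding the two sides separately cannot help, no matter how many rounds it uses. In \subname{}, partial results that depend on both sides are exchanged after the block products, and this exchange is essential.

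\section{Conclusion}

We have shown that one-round filtering is not optimal for similarity joins on $N$ processors. For small gaps and inputs with few near pairs per vector, a constant number of rounds lowers the load by a polynomial factor, under arbitrary skew. For concentrated similarity profiles, the load exponent stays below $0.491$ as the gap closes, while the one-round exponent tends to that of the hash-join.

Three questions remain open. The first is whether the worst-case exponent can be bounded away from $1/2$ independently of the gap. The second is whether extra rounds beat the best set-specific filters on worst-case sets of low similarity. The third is whether they help when $p$ is much smaller than $N$. Our method sends at least $N^{4/3}$ words in total, so for $p\le N^{2/3}$ a different idea would be needed.

\end{document}
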